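# Exact emergence comes from symmetry: dynamically-independent variables for the internal motion of trapped Langevin particles

Claude

*Autonomous unpublished manuscript*

## Abstract

A macroscopic variable is *dynamically independent* if, once its own past is known, the microscopic past is of no further use in predicting it. Symmetries of the microscopic dynamics supply such variables. We prove a converse for a standard nonlinear many-body model: $N\ge5$ particles in three dimensions, in an isotropic harmonic trap and a Langevin heat bath. Every pair interacts through a nonzero analytic central potential which, with its force, vanishes at infinity, and which is either analytic or infinitely repulsive at contact. Lennard-Jones, repulsive Coulomb and softened gravitational interactions are included.

We allow arbitrary measurable coarse-grainings of the instantaneous state. Suppose one is dynamically independent at arbitrarily short sampling intervals. Then either it is a function of the position and velocity of the centre of mass, or it determines the entire internal state up to rotation, reflection and exchange of identical particles. The nonconstant variables of this kind which depend only on the internal state correspond exactly to the closed subgroups of that symmetry group. In particular, no smooth coarse-graining of full rank with dimension strictly between $6$ and $6N-9$ is dynamically independent in this sense.

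## 1 Introduction

A cloud of atoms in a trap sloshes from side to side, swells and shrinks, warms and cools. Each of these motions seems to belong to the cloud as a whole. In a harmonic trap the sloshing does obey an exact law of its own, since the centre of mass moves like a single particle whatever the atoms are doing. The other motions are less obliging. The equation for the size of the cloud involves the kinetic energy, the equation for the kinetic energy involves correlations between forces and velocities, and each new quantity calls up another.

Might a better choice of variables end this regress? A successful choice need not be a moment, a density, or anything with a formula. We therefore ask:

- *Which* variables of a nonlinear many-body system obey exact laws of their own? (1.1a)
- Must every such variable be explained by a *symmetry*? (1.1b)

### 1.1 Emergence and symmetry

Barnett and Seth (2021) make the first question precise. They call a coarse-grained variable dynamically independent when the transfer entropy to it from the microscopic process vanishes. They propose surveying all coarse-grainings at all scales, to obtain an "emergence portrait" of the system, and they develop this programme for linear coarse-grainings of linear processes. For mechanical systems they draw attention to Noether's theorem and suggest adding noise to the equations of motion. They leave the resulting nonlinear stochastic differential equations unanalysed.

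It is classical that forgetting the action of a symmetry group gives a self-contained process. The converse fails in general, even for isotropic Ornstein–Uhlenbeck processes (Section 5.1). We show that it holds for the internal motion of the particle systems specified in Section 2.1. Only measurability is assumed of the coarse-graining.

The argument has three parts. First, a description closed under the noisy dynamics must be closed under the noise and the drift separately. Second, if such a description registers any internal motion, it must register the total potential energy. Third, closing up the potential energy recovers the whole internal state, up to symmetry.

Section 2 describes the model and states the results, and Section 3 proves them. Section 4 treats an observer who watches continuously. Section 5 discusses related work and limitations. Three auxiliary lemmas are proved in the appendices.

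## 2 Approach

### 2.1 Interacting particle systems

Take $N\ge5$ particles with masses $m_i>0$. We give the configuration space $\mathcal Q=(\mathbb R^3)^N$ the inner product $\langle a,b\rangle=\sum_i m_i\,a_i\cdot b_i$. Gradients, Laplacians and Brownian motions all refer to this inner product. We write $a_{ij}=a_i-a_j$. The interaction energy is

$$V(q)=\sum_{i<j}u_{ij}(|q_{ij}|).$$

Throughout, each pair potential satisfies the following assumptions.

- **(P1)** $u_{ij}$ is real-analytic on $(0,\infty)$ and not identically zero.
- **(P2)** $u_{ij}(r)\to0$ and $u_{ij}'(r)\to0$ as $r\to\infty$.
- **(P3)** Either $u_{ij}(r)\to+\infty$ as $r\to0$, or $a\mapsto u_{ij}(|a|)$ is real-analytic on $\mathbb R^3$.

The microscopic state $x=(q,v)$ lies in the connected open set $\mathcal X=\{V<\infty\}\times\mathcal Q$. It evolves by the Langevin equation

$$dq=v\,dt,\qquad dv=-\big(\omega^2q+\nabla V(q)+\gamma v\big)\,dt+\sqrt{2\gamma\theta}\,dW. \tag{2.1}$$

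The trap frequency $\omega$, friction $\gamma$ and temperature $\theta$ are arbitrary positive numbers. We write $X_t$ for the stationary solution, whose law $\mu$ at each time is the Gibbs measure. We write $P_t$ for the transition semigroup. We use two standard facts (Appendix A).

- **(R1)** For $t>0$, each transition law has the same null sets as Lebesgue measure. In particular, $X$ is ergodic.
- **(R2)** For bounded measurable $g$, the function $P_tg(x)$ is smooth in $(t,x)$ for $t>0$.

### 2.2 Macroscopic variables and symmetries

A macroscopic variable is a process $Y_t=f(X_t)$, where $f$ is any Borel map from $\mathcal X$ to a standard Borel space. Two such variables are *equivalent* if each is almost surely a function of the other.

Let $\mathcal Q_0=\{q:\sum_i m_iq_i=0\}$. Its orthogonal complement consists of the translations, that is, the $w$ with all $w_{ij}=0$. The state splits accordingly into a *centre-of-mass state* $\bar x\in\mathbb R^6$ and an *internal state* $x^\circ=(q^\circ,v^\circ)\in\mathcal Q_0^2$. Under (2.1) these evolve autonomously and independently.

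Let $\Pi$ be the group of permutations $\pi$ with $m_{\pi i}=m_i$ and $u_{\pi i\,\pi j}=u_{ij}$ for all $i\ne j$. The *symmetry group* is

$$G=O(3)\times\Pi. \tag{2.2}$$

It acts on the internal state by rotating or reflecting all positions and velocities, and by exchanging identical particles.

### 2.3 Dynamical independence

At sampling interval $\tau$, the dynamical dependence of Barnett and Seth is the conditional mutual information

$$\mathbf T_\tau(X\to Y)=\mathbf I\big(Y_\tau:X_0,X_{-\tau},\dots\,\big|\,Y_0,Y_{-\tau},\dots\big). \tag{2.3}$$

We call $Y$ *dynamically independent* if $\mathbf T_\tau(X\to Y)=0$ along some sequence $\tau\to0$. We shall see that it then vanishes for every $\tau$.

**Theorem 1.** *For the system of Section 2.1, every dynamically-independent variable $Y$ satisfies one of the following:*

1. *$Y_t$ is almost surely a function of the centre-of-mass state $\bar X_t$;*
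2. *the $G$-orbit of the internal state $X_t^\circ$ is almost surely a function of $Y_t$.*

**Theorem 2.** *For the same system, suppose that $Y$ depends only on the internal state and is not almost surely constant. Then $Y$ is dynamically independent if and only if it is equivalent to the $K$-orbit of $X^\circ$ for some closed subgroup $K\le G$. The subgroup is unique.*

**Corollary 3.** *For the same system, let $f:\mathcal X\to\mathbb R^m$ be a $C^1$ submersion with $6<m<6N-9$. Then $\mathbf T_\tau(X\to f(X))>0$ for all sufficiently small $\tau$.*

## 3 Classification of dynamically-independent variables

### 3.1 Closed descriptions

We consider $\sigma$-algebras of Borel subsets of $\mathcal X$ that contain the Borel null sets. We write $\sigma(f)$ for the one generated by $f$. Call such a $\sigma$-algebra $\mathcal F$ *closed* if every $P_t$ maps bounded $\mathcal F$-measurable functions to $\mathcal F$-measurable functions.

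**Lemma 4.** *The variable $f(X)$ is dynamically independent if and only if $\sigma(f)$ is closed.*

*Proof.* Suppose $\mathbf T_\tau=0$, and let $g$ be a bounded function of $f$. Then $P_\tau g(X_0)=h(Y_0,Y_{-\tau},\dots)$ almost surely, for some $h$. By (R1), the joint law of $X_0$ and $(X_{-\tau},X_{-2\tau},\dots)$ has the same null sets as the product of its marginals. By Fubini's theorem we may freeze the past, so $P_\tau g$ is almost everywhere a function of $f$.

Thus $\sigma(f)$ is preserved by $P_{k\tau}$ for every $k$. As $\tau\to0$ these times become dense, and $P_t$ is strongly continuous on $L^2(\mu)$. Hence $\sigma(f)$ is closed.

Conversely, if $\sigma(f)$ is closed, the law of $Y_\tau$ given the microscopic past depends only on $Y_0$, for every $\tau$. ∎

For the rest of Section 3 we fix a closed $\mathcal F$, and call its measurable functions *macroscopic*. Let $\mathcal A$ be the algebra of smooth macroscopic functions. For bounded macroscopic $g$ we have $P_tg\in\mathcal A$ by (R2), and $P_tg\to g$ in $L^2(\mu)$. So $\mathcal A$ generates $\mathcal F$.

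Write $x\sim x'$ if $g(x)=g(x')$ for all $g\in\mathcal A$. Fix a sequence $(g_n)$ of bounded members of $\mathcal A$ that is dense in $\mathcal A$ for local $C^1$ convergence. A Borel function that is constant on the classes of $\sim$ is a Borel function of $(g_n)$, by Lusin's separation theorem. It is therefore macroscopic.

The generator of (2.1) is

$$\mathcal L=D+\gamma\theta\Delta_v,\qquad D=\langle v,\nabla_q\rangle-\langle\omega^2q+\nabla V+\gamma v,\nabla_v\rangle. \tag{3.1}$$

For bounded smooth $g$ we have $(P_tg-g)/t\to\mathcal Lg$ pointwise. Applying this to smooth truncations of members of $\mathcal A$ gives $\mathcal L\mathcal A\subset\mathcal A$. So $\mathcal A$ is also closed under

$$\Gamma(g,h):=\langle\nabla_vg,\nabla_vh\rangle=\frac{\mathcal L(gh)-g\,\mathcal Lh-h\,\mathcal Lg}{2\gamma\theta}. \tag{3.2}$$

The directions of noise that the description registers at $x$ form the subspace

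$$H(x)=\{\nabla_vg(x):g\in\mathcal A\}\subset\mathcal Q.$$

### 3.2 Separating noise from drift

We write $V^{(k)}(q)[w^k]$ for the $k$th derivative of $s\mapsto V(q+sw)$ at $s=0$.

**Lemma 5.** *Both $\Delta_v$ and $D$ preserve $\mathcal A$. Moreover, $V^{(k)}(q)[(\nabla_vg)^k]\in\mathcal A$ for all $g\in\mathcal A$ and $k\ge3$.*

*Proof.* Let $g\in\mathcal A$, and put $w=\nabla_vg$ and $B=\nabla_v^2g$. Near any point, and for small $s$, solve the Hamilton–Jacobi equation

$$\partial_sg_s=-\tfrac12\Gamma(g_s,g_s),\qquad g_0=g.$$

Its characteristics are $\kappa_s(q,v)=(q,v+sw)$, and

$$\nabla_vg_s\circ\kappa_s=w,\qquad \nabla_qg_s\circ\kappa_s=\nabla_qg,\qquad \nabla_v^2g_s\circ\kappa_s=B(I+sB)^{-1}.$$

Hence

$$(\mathcal Lg_s)\circ\kappa_s=\gamma\theta\operatorname{tr}\big[B(I+sB)^{-1}\big]+\langle v+sw,\nabla_qg-\gamma w\rangle-\langle\omega^2q+\nabla V,w\rangle. \tag{3.3}$$

For any smooth family $h_s$,

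$$\partial_s(h_s\circ\kappa_s)=\big(\partial_sh_s+\Gamma(g_s,h_s)\big)\circ\kappa_s.$$

So every $s$-derivative of the left side of (3.3) at $s=0$ is built from $g$ using $\mathcal L$ and $\Gamma$, and lies in $\mathcal A$. On the right side, everything except the trace is affine in $s$. Therefore $\operatorname{tr}B^k\in\mathcal A$ for all $k\ge3$.

These power sums determine the nonzero eigenvalues of $B$ with their multiplicities. They therefore determine $\operatorname{tr}B=\Delta_vg$. It follows that $\Delta_vg\in\mathcal A$, and then $Dg\in\mathcal A$.

Now put $\Lambda=\langle\nabla_q,\nabla_v\rangle$. Direct calculation gives

$$[\Delta_v,D]=2\Lambda-2\gamma\Delta_v,\qquad [\Lambda,D]=\Delta_q-\omega^2\Delta_v-\gamma\Lambda-V^{(2)}(q)[\nabla_v^2].$$

So $\Lambda$ preserves $\mathcal A$. Further commutators with $\Lambda$ show that the operators $V^{(k)}(q)[\nabla_v^k]$ preserve $\mathcal A$ for $k\ge3$. Commuting such an operator $k$ times with multiplication by $g$ gives multiplication by $k!\,V^{(k)}(q)[w^k]$. ∎

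For $w\in\mathcal Q$, define the energy of the pairs that $w$ pulls apart:

$$V_w(q)=\sum_{i<j:\ w_{ij}\ne0}u_{ij}(|q_{ij}|).$$

There are only finitely many distinct functions $V_w$. Call $w$ *transverse* at $q$ if $w_{ij}\times q_{ij}\neq0$ for every pair. In that case $V_w=V$, and the line $q+sw$ contains no collision.

**Lemma 6.** *Let $x\sim x'$ and $g\in\mathcal A$, and put $w=\nabla_vg(x)$ and $w'=\nabla_vg(x')$. If $V$ is finite on the ray $q+sw$, $s\ge0$, then*

$$V_w(q+sw)=V_{w'}(q'+sw')\qquad\text{for all }s\ge0. \tag{3.4}$$

*Proof.* By Lemma 5, the functions $V(q+sw)$ and $V(q'+sw')$ have the same derivatives of order at least three at $s=0$. They are analytic, so they differ by a polynomial for as long as both are finite. By (P3), the second could cease to be finite only by tending to $+\infty$, which this identity rules out.

The function $V-V_w$ is constant on the first ray, and $V-V_{w'}$ is constant on the second. So the two sides of (3.4) also differ by a polynomial. Both tend to zero as $s\to\infty$, so the polynomial vanishes. ∎

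### 3.3 Two microscopic histories with one macroscopic history

Consider $X_t$ for $t\ge0$ only. Let $\mathscr X_t$ be its history on $[0,t]$, and let $\mathscr Y_t$ be the history of the variables $g_n(X_s)$ on the same interval. Construct a second solution $X'$, with noise $W'$, so that $X$ and $X'$ are conditionally independent and identically distributed given $\mathscr Y_\infty$.

Almost surely, $X_t\sim X_t'$ for all $t$. Each process is stationary on its own, so it avoids any given null set at almost all times.

**Lemma 7.** *The following hold, and also hold with $X$ and $X'$ interchanged.*

(a) *A Borel function $\phi$ with $\phi(X_0)=\phi(X_0')$ almost surely is macroscopic.*

(b) *$W$ is a Brownian motion for the joint filtration of $(X,X')$.*

(c) *If $k$ is bounded and $\mathscr X$-predictable, with $k_t\perp H(X_t)$, then $\int\langle k,dW\rangle$ has zero covariation with $W'$.*

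(d) *Let $\phi,\psi$ be smooth functions of the configuration. Almost surely, $\nabla\phi(q_t)\in H(X_t)$ for almost every $t$ at which $\phi(q_t)=\psi(q_t')$.*

*Proof.* Consider products $\eta=h_1(X_{t_1})\cdots h_r(X_{t_r})$, with $t_1<\dots<t_r$ and bounded $h_i\in\mathcal A$. They span a dense subspace of $L^2(\mathscr Y_\infty)$. If $t_j$ is the first of these times after $t$, the Markov property and closedness give

$$\mathbb E[\eta\,|\,\mathscr X_t]=h_1(X_{t_1})\cdots h_{j-1}(X_{t_{j-1}})\,(P_{t_j-t}h)(X_t) \tag{3.5}$$

for a bounded $h\in\mathcal A$. This is $\mathscr Y_t$-measurable. So $\mathscr X_t$ and $\mathscr Y_\infty$ are conditionally independent given $\mathscr Y_t$.

At $t=0$, this shows that $X_0$ and $X_0'$ are independent draws from the same conditional law $\mu(\cdot\,|\,\mathcal F)$, which gives (a). For a bounded function $\xi'$ of the history of $X'$ up to $t$, it shows that $\mathbb E[\xi'|X]=\mathbb E[\xi'|\mathscr Y_t]$ is $\mathscr X_t$-measurable. Later increments of $W$ are therefore independent of the joint history up to $t$, which gives (b).

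By Itô's formula, the martingale (3.5) is, apart from its initial value, a stochastic integral against $W$ with integrand in $H(X_t)$. Let $M=\int\langle k,dW\rangle$, and let $\xi$ be bounded and $\mathscr X_s$-measurable. For $t>s$, the variable $\xi(M_t-M_s)$ is then orthogonal to $L^2(\mathscr Y_\infty)$. By conditional independence it is orthogonal to every square-integrable function of $X'$. In particular,

$$\mathbb E\big[\xi\xi'(M_t-M_s)(W_t'-W_s')\big]=0$$

for bounded $\xi'$ depending on the history of $X'$ up to $s$. This proves (c).

For (d), let $Z_t=\phi(q_t)-\psi(q_t')$. This is a $C^1$ function of time, so $\dot Z=0$ almost everywhere on $\{Z=0\}$. The process $\dot Z$ is a continuous semimartingale. By (c), its quadratic variation grows at rate at least $2\gamma\theta|k_t|^2$, where $k_t$ is the component of $\nabla\phi(q_t)$ orthogonal to $H(X_t)$. By the occupation-time formula, that quadratic variation does not grow on $\{\dot Z=0\}$ (Revuz and Yor, 1999, Ch. VI). So $k_t=0$ almost everywhere on $\{Z=0\}$. ∎

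### 3.4 The potential energy is macroscopic

**Proposition 8.** *Either every member of $\mathcal A$ is a function of $\bar x$, or $V\in\mathcal A$.*

*Proof.* Let $\Omega$ be the open set of states $x$ at which $H(x)$ contains a vector that is not a translation.

Suppose first that $\Omega$ is empty. Then $\langle a,\nabla_vg\rangle=0$ for all $a\in\mathcal Q_0$ and $g\in\mathcal A$. Applying this to $Dg$ gives $\langle a,\nabla_qg\rangle=0$. The internal state space is connected, so $g$ is a function of $\bar x$. From now on, suppose that $\Omega$ is nonempty.

*Step 1: rays without collisions.* Fix a pair $ij$. Let $S$ be the set of states at which $w_{ij}\times q_{ij}=0$ for every $w\in H(x)$. We claim that, almost everywhere on $S$, every $w\in H(x)$ has $w_{ij}=0$.

The derivatives of a smooth function vanish almost everywhere on its zero set. So the smooth vector fields that annihilate $\mathcal A$ almost everywhere on $S$ form a Lie algebra. By Lemma 5, this algebra is stable under brackets with $D$.

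Put $\partial^v=m_i^{-1}\partial_{v_i}-m_j^{-1}\partial_{v_j}$, so that $\partial^vg=(\nabla_vg)_{ij}$, and define $\partial^q$ likewise. For a fixed nonzero $e\in\mathbb R^3$, the algebra contains $\zeta=(q_{ij}\times e)\cdot\partial^v$. It therefore contains

$$[D,\zeta]=(v_{ij}\times e)\cdot\partial^v-(q_{ij}\times e)\cdot\partial^q+\gamma\zeta$$

and

$$[\zeta,[D,\zeta]]=2(m_i^{-1}+m_j^{-1})\big((q_{ij}\times e)\times e\big)\cdot\partial^v.$$

If $w_{ij}=c\,q_{ij}$, the last field gives $c\,|q_{ij}\times e|^2=0$. This proves the claim.

Consequently, for almost every $x\in\Omega$, a generic $w\in H(x)$ is not a translation, and each $w_{ij}$ is either zero or not parallel to $q_{ij}$. The ray $q+sw$ then contains no collision.

*Step 2: the two copies have equal potential energy in $\Omega$.* We first show that, for a fixed $w$ which is not a translation,

$$V_w(q)\ne0\quad\text{and}\quad\nabla V_w(q)\text{ is transverse at }q,\qquad\text{for almost every }q. \tag{3.6}$$

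By analyticity it suffices to check each of these finitely many conditions at one configuration. For the first, hold a pair occurring in $V_w$ at a distance where its potential is nonzero, and send all other distances to infinity.

For transversality of the pair $ij$, choose $k\notin\{i,j\}$ such that $ik$ or $jk$ occurs in $V_w$; say $ik$ does. Hold $q_{ik}$ fixed at a distance where $u_{ik}'\neq0$. Send all other distances to infinity, keeping $q_{ij}\perp q_{ik}$. Then $(\nabla V_w)_{ij}$ tends to a nonzero multiple of $q_{ik}$. This proves (3.6).

Now, for almost every $t$ with $X_t\in\Omega$, Step 1 and Lemma 6 give

$$V_w(q_t)=V_{w'}(q_t')$$

for some $w,w'$, where $w$ is not a translation. By (3.6) the left side is nonzero, so $w'$ is not a translation either. There are finitely many possible pairs of functions $V_w,V_{w'}$. Lemma 7(d) therefore gives, for almost every such $t$,

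$$\nabla V_w(q_t)\in H(X_t),\qquad\nabla V_{w'}(q_t')\in H(X_t').$$

By (3.6), both vectors are transverse. So the $g\in\mathcal A$ whose velocity gradient fails to be transverse at $X_t$ or at $X'_t$ form a finite union of proper linear subspaces. Choose $g$ outside this union. Lemma 6 now gives $V(q_t)=V(q_t')$.

Put $Z_t=V(q_t)-V(q_t')$. Since $\Omega$ is open and the paths are continuous, we conclude that almost surely

$$Z_t=\dot Z_t=0\quad\text{whenever }X_t\in\Omega. \tag{3.7}$$

*Step 3: continuation outside $\Omega$.* Let $T$ be the first time at which $Z=\dot Z=0$. By ergodicity $X$ visits $\Omega$, so $T<\infty$ almost surely.

Before time $T$, (3.7) shows that $X_t\notin\Omega$, so $\mathcal Q_0\perp H(X_t)$. By Lemma 7(b,c), the internal components of $W$ and $W'$ have zero covariation up to $T$. Continue them after $T$ with fresh independent noises. By Lévy's characterisation, the results are independent Brownian motions. So, given their initial states, $X^\circ$ and $X'^\circ$ agree up to time $T$ with two independent solutions of the internal equation.

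Two independent solutions almost surely never have $Z=\dot Z=0$ at a positive time (Appendix A). Hence $T=0$ almost surely. Thus $V(q_0)=V(q_0')$, and Lemma 7(a) gives $V\in\mathcal A$. ∎

### 3.5 From potential energy to symmetry

*Proof of Theorem 1.* By Lemma 4 and Proposition 8, we may assume that $V\in\mathcal A$. We must show that every $G$-invariant Borel function of $x^\circ$ is macroscopic.

We first prove that

$$\phi_j(q,v):=V^{(j)}(q)[v^j]\in\mathcal A\qquad(j\ge1). \tag{3.8}$$

The vector field $D_0=D+\Gamma(DV,\cdot)$ preserves $\mathcal A$. It is the drift of the system with the interaction removed. Let $\mathsf E=\langle q,\nabla_q\rangle$. If $\phi\in\mathcal A$ depends only on $q$, and $B=\nabla^2\phi$, then

$$g=D_0^2\phi+\gamma D_0\phi=\langle v,Bv\rangle-\omega^2\mathsf E\phi\in\mathcal A.$$

Repeated application of $\Gamma(g,\cdot)$ to $g$ shows that $\langle v,B^kv\rangle\in\mathcal A$ for $k\ge2$. By the spectral theorem, these numbers determine $\langle v,Bv\rangle$. Hence $\mathsf E\phi\in\mathcal A$.

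It follows that $D_0^k\mathsf E^lV\in\mathcal A$ for all $k,l$. These are the derivatives at $r=s=0$ of

$$V\big(e^r(\alpha(s)q+\beta(s)v)\big),$$

where $\alpha(s)q+\beta(s)v$ is the position under the flow of $D_0$. The map $(r,s)\mapsto e^r(\alpha(s),\beta(s))$ sends the origin to $(1,0)$, and its Jacobian there is the identity. So each $\phi_j$ is a finite linear combination of these derivatives. This proves (3.8).

By Lemma B, the vectors $\nabla_v\phi_j(x)$ span $\mathcal Q_0$ for almost every $x$. Take such an $x$ and a state $x'\sim x$, both free of collisions. The inner products $\Gamma(\phi_j,\phi_k)$ agree at $x$ and $x'$. So there is an orthogonal map $O$ of $\mathcal Q_0$ with

$$O\,\nabla_v\phi_j(x)=\nabla_v\phi_j(x')\qquad\text{for all }j.$$

Euler's identity $\langle v,\nabla_v\phi_j\rangle=j\phi_j$ then gives $Ov^\circ=v'^\circ$.

Every $w\in\mathcal Q_0$ is the velocity gradient at $x$ of a linear combination of the $\phi_j$. The gradient of the same combination at $x'$ is $Ow$. For generic $w$, both vectors are transverse, so Lemma 6 gives

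$$V(q+w)=V(q'+Ow).$$

By continuity this holds for all $w\in\mathcal Q_0$, with $+\infty$ allowed as a value.

We have found an affine isometry of $\mathcal Q_0$ that preserves $V$, sends $q^\circ$ to $q'^\circ$, and has linear part sending $v^\circ$ to $v'^\circ$. By Lemma C(a), it belongs to $G$. Thus, for $x$ and $x'$ outside a fixed null set,

$$x\sim x'\ \Longrightarrow\ x'^\circ\in Gx^\circ. \tag{3.9}$$

Lemma 7(a) completes the proof. ∎

### 3.6 The emergence portrait

*Proof of Theorem 2.* The group $G$ preserves the law of the internal dynamics. So the $K$-invariant functions of $x^\circ$ generate a closed $\sigma$-algebra, and the $K$-orbit is dynamically independent. The action is free almost everywhere, by Lemma C(b). Different closed subgroups therefore give inequivalent variables.

Conversely, let $Y$ be dynamically independent, nonconstant, and a function of $X^\circ$. Take $\mathcal F=\sigma(f)$. The members of $\mathcal A$ depend only on $x^\circ$, and are not all constant. So $V\in\mathcal A$, and (3.9) holds. For the coupled processes, we obtain $X_t'^\circ=\Theta_tX_t^\circ$ with $\Theta_t\in G$. This holds first for almost every $t$, and then for every $t$ by compactness of $G$.

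By Lemmas A and C(b), the configuration $q_t^\circ$ almost surely never has a nontrivial stabiliser. Hence $\Theta_t$ is uniquely determined by the two configurations, and is $C^1$ in $t$. Differentiate $q_t'^\circ=\Theta_tq_t^\circ$ and compare with $v_t'^\circ=\Theta_tv_t^\circ$. This gives $\dot\Theta_tq_t^\circ=0$. The stabiliser is trivial, so $\Theta_t=\Theta_0$ for all $t$.

Thus $g(\Theta_0X_1^\circ)=g(X_1^\circ)$ for all $g\in\mathcal A$. Given $(X_0,X_0')$, the element $\Theta_0$ is fixed, while the law of $X_1^\circ$ has full support, by Lemma 7(b) and (R1). So $\Theta_0$ almost surely lies in the closed subgroup

$$K=\{\Theta\in G:\ g\circ\Theta=g\text{ for all }g\in\mathcal A\}.$$

By Lemma 7(a), every $K$-invariant Borel function of $x^\circ$ is macroscopic. In the other direction, $\mathcal A$ consists of $K$-invariant functions and generates $\mathcal F$. ∎

*Proof of Corollary 3.* If the conclusion fails, $f(X)$ is dynamically independent. In the first case of Theorem 1, $f$ has rank at most $6$.

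In the second case, every smooth $G$-invariant function of $x^\circ$ is almost everywhere a function of $f$. By Fubini's theorem and continuity, it is locally constant on the fibres of $f$. Where $G$ acts freely, the differentials of such functions span a space of dimension $(6N-6)-3$. Hence $m\ge6N-9$. ∎

## 4 Continuous-time observation

A continuous record can contain more than any sampled one. A record of positions, for example, reveals velocities. Call $Y=f(X)$ dynamically independent *in continuous time* if its whole path is conditionally independent of $(X_s)_{s\le0}$ given $(Y_s)_{s\le0}$. The same alternative holds, with the macroscopic history in place of the macroscopic state.

**Theorem 9.** *For the system of Section 2.1, suppose that $Y$ is dynamically independent in continuous time. Then either $Y_0$ is almost surely a function of $\bar X_0$, or the history $(Y_s)_{s\le0}$ almost surely determines the $G$-orbit of $X_0^\circ$.*

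*Proof.* Let $\mathcal F$ consist of the Borel sets $A$ for which the event $\{X_0\in A\}$ is almost surely determined by $(Y_s)_{s\le0}$. It contains $\sigma(f)$.

Let $g$ be bounded and $\mathcal F$-measurable. By stationarity, $g(X_t)$ is a function of the path of $Y$. Hence

$$P_tg(X_0)=\mathbb E\big[g(X_t)\,\big|\,(X_s)_{s\le0}\big]=\mathbb E\big[g(X_t)\,\big|\,(Y_s)_{s\le0}\big].$$

So $\mathcal F$ is closed. The proof of Theorem 1 applies to any closed $\sigma$-algebra, and gives the result. ∎

## 5 Discussion

For the systems considered here, the exact part of the internal emergence portrait is the lattice of closed subgroups of $G$, together with the constant variable. It depends only on which particles are identical. The temperature, the friction and the shapes of the potentials play no further role.

For identical particles, the coarsest nonconstant exact description of the internal motion is the unlabelled set of all $N$ phase points, taken up to rotation and reflection. It discards only three continuous dimensions. The classification applies to every measurable candidate, whether it is chosen on physical grounds or learned from data.

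### 5.1 Related approaches

Dynamical independence is closely related to informational closure (Bertschinger et al., 2006). Lemma 4 connects it to the classical criterion for a function of a Markov process to be Markov (Dynkin, 1965; Rogers and Pitman, 1981). The construction of such functions from symmetries is developed by Glover and Mitro (1990), and in the language of emergence by Rosas (2025). That is the easy direction of Theorem 2. We know of no earlier converse for interacting Langevin particles that covers all measurable coarse-grainings.

Some hypothesis on the dynamics is necessary. If $F$ is the Cartan–Münzner polynomial of an isoparametric hypersurface, then $(|x|^2,F(x))$ is a Markov function of an isotropic Ornstein–Uhlenbeck process. For the inhomogeneous examples of Ferus, Karcher and Münzner (1981), its level sets are not the orbits of a group of isometries. Mendes and Radeschi (2020) give the general theory of polynomial algebras closed under the Laplacian.

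Several of our tools come from elsewhere. Reading power sums of curvatures along normal lines, as in Lemma 5, is a classical device of isoparametric geometry. The coupling of Section 3.3 is a relatively independent joining, and its use to identify a factor with a compact group follows Veech (1982). The conditional independence in Lemma 7 is the immersion property of filtrations (Brémaud and Yor, 1978). Lemma A is a form of the lemma of Bulinskaya (1961).

Projection methods (Zwanzig, 1961) describe a *chosen* variable exactly, at the price of memory and a fluctuating force. Effective-dynamics estimates (Legoll and Lelièvre, 2010) bound the error of an approximate closed equation. Our results concern whether any choice of variable avoids these corrections.

### 5.2 Relationship with conservation laws

Without the bath, energy and angular momentum are dynamically independent in the functional sense of Barnett and Seth. Theorem 1 shows that neither remains so at any positive friction and temperature. The quotient by the underlying rotational symmetry does remain so.

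The classical impossibility theorems for deterministic many-body systems concern first integrals in restricted classes of functions: algebraic (Bruns, 1887; Julliard-Tosel, 2000) or meromorphic (Tsygvintsev, 2001; Maciejewski, Przybylska and Combot, 2025). Here the macroscopic variable may have its own nontrivial dynamics. No restriction on its form is needed, because the noise supplies the regularity.

### 5.3 Caveats

The results concern exact dynamical independence. They give no numerical lower bound on dynamical dependence, and are consistent with accurate hydrodynamic descriptions at large $N$. We have not treated independence at a single fixed sampling interval, or coarse-grainings that aggregate over time. For variables involving the centre of mass, Theorem 1 is a dichotomy and not a complete list.

Assumptions (P1)–(P3) exclude truncated potentials and unsoftened gravitational attraction. They cannot simply be dropped: with Hooke's law between the particles, each normal mode is dynamically independent.

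## Appendix A. Regularity and avoided sets

**Lemma A.** *Consider a random $C^1$ path in a Euclidean space, whose position at each time has a density bounded by a fixed constant. Almost surely it misses any given countable union of submanifolds of codimension at least two. Almost surely it is never tangent to a given smooth hypersurface.*

*Proof.* It suffices to treat a compact piece $S$ of a submanifold of codimension $c$, a bounded time interval, and the event that the speed is at most $R$. Use a time grid of mesh $h$.

If the path meets $S$, it lies within $Rh$ of $S$ at some grid time. This has probability $O(h^{c-1})$, which settles the case $c\ge2$.

If $c=1$ and the path is tangent to $S$, then for each $\varepsilon>0$ and all small $h$, it lies within $\varepsilon h$ of $S$ at some grid time (after a slight enlargement of $S$). By Fatou's lemma this has probability $O(\varepsilon)$. ∎

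We now recall why the facts in Section 2.1 hold; see also Herzog and Mattingly (2019). The energy $\frac12|v|^2+\frac12\omega^2|q|^2+V$ has compact sublevel sets in $\mathcal X$, and its image under $\mathcal L$ is bounded above. So solutions exist for all time and remain in $\mathcal X$. The Gibbs measure is invariant.

For $V=0$, the transition laws are nondegenerate Gaussians, and by Lemma A there are no collisions at positive times. Apply Girsanov's theorem up to the exit times from an exhausting sequence of compact sets. It shows that the interacting and non-interacting path laws are equivalent on bounded time intervals, which gives (R1).

The fields $\partial_v$ and $[\partial_v,D]$ span every tangent space. The parabolic form of Hörmander's theorem then gives (R2) (Hörmander, 1967; Ichihara and Kunita, 1974).

Finally, we prove the assertion used in Step 3 of Proposition 8. The set $\{V(q)=V(q')\}$ is a smooth hypersurface, except where $\nabla V(q)=\nabla V(q')=0$. The zero set of a nonzero analytic function lies in a countable union of hypersurfaces. Applying this to $q$ and $q'$ separately, the exceptional set lies in a countable union of submanifolds of codimension two.

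The Gibbs density of the internal configuration is bounded. So, by Lemma A, two independent *stationary* internal solutions almost surely never have $Z=\dot Z=0$. By (R1) and the Markov property, the same holds at all positive times from arbitrary initial states.

## Appendix B. Forces along a straight line

**Lemma B.** *For almost every $(q,v)$, the vectors $\nabla_v\phi_j(q,v)$, $j\ge1$, span $\mathcal Q_0$.*

*Proof.* Up to nonzero constants, these vectors are the Taylor coefficients of $s\mapsto\nabla V(q+sv)\in\mathcal Q_0$. They are analytic on the connected set $\mathcal X$. So it suffices to find one collision-free line along which $\nabla V$ spans $\mathcal Q_0$.

Choose independent vectors $a,b\in\mathbb R^3$. Choose real numbers $s_k,t_k$ for $3\le k\le N$, all distinct. Define uniform motions

$$p_1(s)=0,\qquad p_2(s)=a+sb,\qquad p_k(s)=\frac{s-s_k}{t_k-s_k}(a+t_kb).$$

The only coincidences are $p_k=p_1$ at time $s_k$, and $p_k=p_2$ at time $t_k$.

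Since $N\ge5$, we may choose $n_3,\dots,n_N$ spanning $\mathbb R^3$, with none in the plane of $a$ and $b$. Set $n_1=n_2=0$. For large $\lambda$, the line

$$q_i^\lambda(s)=\lambda\,p_i(s/\lambda)+n_i$$

is collision-free.

Suppose that, for arbitrarily large $\lambda$, some unit vector $\delta^\lambda\in\mathcal Q_0$ is orthogonal to $\nabla V$ along this line. Pass to a subsequential limit $\delta$. At time $s=\lambda s_k+\rho$, we have $q_{k1}^\lambda=n_k+\rho\dot p_k$, and every other distance tends to infinity with $\lambda$. By (P2),

$$u_{1k}'\big(|n_k+\rho\dot p_k|\big)\,(n_k+\rho\dot p_k)\cdot\delta_{k1}=0\qquad\text{for all }\rho.$$

By (P1) and (P2), the zeros of $u_{1k}'$ are isolated. So $\delta_{k1}$ is orthogonal to $n_k$ and $\dot p_k$. The encounter at time $\lambda t_k$ shows likewise that $\delta_{k2}$ is orthogonal to $n_k$ and $\dot p_k-b$.

Hence $\delta_{12}$ is orthogonal to every $n_k$, and so vanishes. Then $\delta_{k1}$ is orthogonal to the independent vectors $n_k,\dot p_k,b$, and also vanishes. Thus $\delta$ is a translation, which is impossible for a unit vector in $\mathcal Q_0$. ∎

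## Appendix C. The symmetry group

**Lemma C.** (a) *Every affine isometry of $\mathcal Q_0$ that preserves $V$ belongs to $G$.*

(b) *The configurations in $\mathcal Q_0$ with a nontrivial stabiliser in $G$ lie in an algebraic set of codimension at least two.*

*Proof.* (a) Write the isometry as $\Theta q=Oq+c$, and put $C_{ij}=\{w\in\mathcal Q_0:w_{ij}=0\}$. We have

$$\lim_{s\to\infty}V(q+sw)=\sum_{i<j:\ w\in C_{ij}}u_{ij}(|q_{ij}|).$$

This vanishes identically in $q$ exactly when $w$ lies in no $C_{ij}$. So $O$ permutes the subspaces $C_{ij}$.

The complements $C_{ij}^\perp$ and $C_{kl}^\perp$ are orthogonal exactly when the two pairs are disjoint. Since $N\ge5$, a family of $N-1$ mutually intersecting pairs consists of all the pairs containing one particle. Hence $OC_{ij}=C_{\pi i\,\pi j}$ for a permutation $\pi$ of the particles.

It follows that $(Oq)_{\pi i\,\pi j}=R_{ij}q_{ij}$ for linear maps $R_{ij}$ of $\mathbb R^3$. The relations $q_{ij}+q_{jk}+q_{ki}=0$ force all these maps to equal a single $R$. On $\mathcal Q_0$ we have

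$$\Big(\sum_im_i\Big)|q|^2=\sum_{i<j}m_im_j|q_{ij}|^2.$$

Apply this to both sides of $|Oq|^2=|q|^2$, and extend the resulting identity to $\mathcal Q$ by translation invariance. Comparing cross terms gives

$$m_{\pi i}m_{\pi j}\,R^{\mathsf T}R=m_im_j\,I.$$

So $m_{\pi i}/m_i$ is independent of $i$, and hence equals one. Thus $R\in O(3)$.

Now take the limit above with $w$ generic in $C_{ij}$. We obtain

$$u_{\pi i\,\pi j}\big(|Ra+c_{\pi i\,\pi j}|\big)=u_{ij}(|a|)\qquad(a\in\mathbb R^3).$$

The right side is even in $a$. So $u_{\pi i\,\pi j}(|\cdot|)$ is invariant under translation by $2c_{\pi i\,\pi j}$. It is nonzero and vanishes at infinity, so $c_{\pi i\,\pi j}=0$. Hence $c=0$ and $\pi\in\Pi$.

(b) If $(R,\mathrm{id})$ fixes $q$ and $R\ne I$, the particles are coplanar. Coplanar configurations have codimension $N-3\ge2$.

Suppose instead that $(R,\pi)$ fixes $q$, with $\pi(1)=2$, say. Then $|q_e|^2=|q_{\pi e}|^2$ for every pair $e$. Each of the $N-2\ge3$ pairs $\{1,k\}$ with $k\ge3$ is moved by $\pi$. These give at least two distinct sets $\{e,\pi e\}$. The corresponding quadratic forms $|q_e|^2-|q_{\pi e}|^2$ have rank six, so they are irreducible, and they are not proportional. Their common zero set has codimension at least two. ∎
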